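# When centralization beats the average: a proof by one factorization

Claude

*Autonomous unpublished manuscript*

**Giving one member of a crowd extra influence can make the collective estimate more likely to be accurate. For positive, independent and identically distributed estimates, Almaatouq, Rahimian, Burton and Alhajri established this through a lower bound on the probability that a centralized estimate beats the simple average. Here, we obtain their bound by factoring a difference of two squares. The argument takes three sentences and extends the bound to the largest range of its free parameter that is valid for all such distributions. With the law of large numbers, the same identity shows that, for a fixed continuous distribution and a fixed positive centralization, the probability tends to one with group size exactly when the mean is infinite. We also rederive the phase transitions of the bound and correct two of its reported limits.**

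## 1 Introduction

The average of many guesses can be remarkably accurate [Galton, 1907]. When people exchange opinions, standard models replace this average with a weighted one [DeGroot, 1974]. For independent, unbiased and bounded estimates, the classical advice is to keep every weight small [Golub and Jackson, 2010]. In experiments, centralized groups are pulled toward their central member, for better or worse [Becker et al., 2017].

Almaatouq et al. [2020] showed that this pull is often helpful when the estimates have a heavy right tail. Their main proposition bounds from below the probability that centralization reduces the error. Their proof introduces two auxiliary events, compares the errors through the triangle inequality and a chain of further estimates, and then bounds a sum by a maximum. They reach their large-group conclusions by asymptotic analysis of the bound, one family of distributions at a time. We know of no other proof.

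The closest subsequent work is by Becker et al. [2020]. They observe that a group improves when its central member pulls it toward the truth and it moves by less than twice its initial error. They then assume the second condition in order to obtain a heuristic. Comparing two estimators through their difference and their midpoint is also standard in the study of Pitman closeness [Pitman, 1937; Keating et al., 1993].

In this paper, we ask *how little is needed to prove the bound*. We write the two conditions of Becker et al. as the factors of a product. For positive estimates, both factors are positive as soon as the average is large. The bound follows on inserting the event used by Almaatouq et al., in which the central member gives a moderate estimate and someone else gives an enormous one.

## 2 Theoretical Model

We use the model of Almaatouq et al. [2020], with lighter notation. A group of $n\ge2$ agents estimates a quantity $\theta>0$. Throughout, their initial estimates $X_1,\dots,X_n$ are positive, independent and identically distributed, with distribution function $F$ and tail $\bar F=1-F$. The decentralized and centralized estimates are

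$$
A=\frac1n\sum_{i=1}^nX_i
\qquad\text{and}\qquad
C=\omega X_1+(1-\omega)A,
$$

where $0<\omega\le1$ is the *centralization*. The quantity to be bounded is

$$
\Omega_n=\mathbb P\big[\,|C-\theta|<|A-\theta|\,\big].
$$

In all limits, $n\to\infty$ while $\theta$ and $\omega$ stay fixed.

## 3 Results

**The lower bound.** Write

$$
B_n(\beta)=F(\beta)\big(1-F(n\beta)^{n-1}\big).
$$

The main proposition of Almaatouq et al. [2020] states that, for $0<\omega<1$,

$$
\Omega_n\ \ge\ L_n:=\sup_{\beta>\theta/(1-\omega)}B_n(\beta). \tag{1}
$$

We prove that $\Omega_n\ge B_n(\beta)$ for every $0<\omega\le1$ and every $\beta\ge b$, where

$$
b=\frac{\theta}{1-\omega/2}.
$$

This contains (1), because $b<\theta/(1-\omega)$. The complete proof is in SI section S1. Its content is that *centralization wins whenever the average exceeds both the central estimate and $b$*. For each positive $\beta<b$, the inequality fails for some $F$ (SI section S4).

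**Large groups.** The criterion in italics lets us pass to the limit without evaluating the bound (SI section S2).

- If $F$ is fixed and has infinite mean, then $\Omega_n\to1$.
- If $F$ is fixed, continuous and has finite mean, then $\Omega_n$ has an explicit limit below one.
- For log-normal estimates with fixed bias and dispersion $\sigma_n\to\infty$, however slowly, $\Omega_n\to1$.

**Phase transitions of the bound.** For $0<\omega<1$ and fixed bias, we also compute the limits of $L_n$ (SI section S3). For Pareto and log-Laplace estimates, the limit is $0$ when the dispersion satisfies $\sigma<1$, and it is $1$ when $\sigma>1$. One formula covers both families at $\sigma=1$.

For log-normal estimates, put $s_n=\sqrt{(\log n)/2}$. Then $L_n\to0$ if $\sigma_n\le s_n$, and $L_n\to\Phi(2c)$ if $\sigma_n-s_n\to c\in(0,\infty]$. Here $\Phi$ is the standard normal distribution function.

## 4 Discussion

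The original proof of (1) is already short, and we keep its choice of event, since $B_n(\beta)$ is precisely the probability of that event. The simplification is that one identity replaces the chain of absolute-value estimates and the intermediate event for the sum. The original restriction $\beta>\theta/(1-\omega)$ serves to remove an absolute value in that chain. An identity loses nothing, which explains why the shorter argument reaches the sharp threshold.

The saving is greater for large groups. Showing that centralization succeeds now requires no tail expansions and no optimization over $\beta$. The conclusions are also stronger. For Pareto estimates with $\sigma=1$, for instance, the limit of $L_n$ is below $0.2$, whereas $\Omega_n\to1$.

Two limits of $L_n$ reported in the source need correction, although (1) is unaffected. The largest critical value for the log-Laplace family is approximately $0.199$, rather than $0.1967$. The log-normal value $1/2$ is obtained by holding $\beta$ fixed, and it is not in general the limit of the supremum. SI section S3 proves the corrected statements.

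Our results concern the probability of being closer to the truth. They make no claim about expected error, and we do not revisit the source's experimental data.

## Materials and Methods

**Distributions.** Let $m=\theta e^\mu$, where $\mu\in\mathbb R$ is the bias, and let $\sigma>0$ be the dispersion. The Pareto ($\kappa=1$) and log-Laplace ($\kappa=1/2$) families are given by

$$
F(x)=(1-\kappa)(x/m)^{1/\sigma}\quad(0<x\le m),
\qquad
\bar F(x)=\kappa(m/x)^{1/\sigma}\quad(x\ge m).
$$

Their means are infinite exactly when $\sigma\ge1$. Log-normal estimates are $X_i=me^{\sigma Z_i}$, with independent standard normal $Z_i$.

**Standard facts.** The proof of (1) uses no outside result. The limits use two textbook facts [Durrett, 2019]. First, averages of nonnegative i.i.d. variables converge almost surely to their mean, whether finite or infinite. Second, $\bar\Phi(t):=1-\Phi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ as $t\to\infty$.

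# Supplementary Information

Section S1 is the whole proof of the main result. The other sections treat the limit of $\Omega_n$ (S2), the limit of the bound (S3), and the sharpness of the threshold (S4).

## S1 The main proposition

With $b=2\theta/(2-\omega)$, the difference of the squared errors is

$$
\begin{aligned}
(A-\theta)^2-(C-\theta)^2&=(A-C)(A+C-2\theta)\\
&=\omega\,(A-X_1)\,\big[\omega X_1+(2-\omega)(A-b)\big],
\end{aligned}
\tag{S.1}
$$

which is positive whenever $A>\max\{X_1,b\}$. For $\beta\ge b$, this happens if $X_1\le\beta$ and at least one of $X_2,\dots,X_n$ exceeds $n\beta$, since then $A>\beta$. By independence, that event has probability $F(\beta)(1-F(n\beta)^{n-1})$. ∎

We have proved the following statement, and with it (1).

**Proposition 1.** *For positive i.i.d. estimates, $n\ge2$, $\theta>0$ and $0<\omega\le1$,*

$$
\Omega_n\ \ge\ \mathbb P\big[A>\max\{X_1,b\}\big]\ \ge\ \sup_{\beta\ge\theta/(1-\omega/2)}F(\beta)\big(1-F(n\beta)^{n-1}\big).
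$$

## S2 The limit of $\Omega_n$

We draw groups of all sizes from one infinite i.i.d. sequence: $(X_i)$ when $F$ is fixed, and $(Z_i)$ in the log-normal case.

**Infinite mean.** Here $A\to\infty$ almost surely, so $\mathbb P[A>\max\{X_1,b\}]\to1$.

**Finite mean.** Let $F$ be continuous with mean $a<\infty$. Since $A\to a$, the expression (S.1) converges almost surely to

$$
\omega^2(a-X_1)(X_1-a'),\qquad\text{where } a'=a-2(a-\theta)/\omega.
$$

This limit is almost surely nonzero, and it is positive exactly when $X_1$ lies strictly between $a$ and $a'$. Bounded convergence gives $\Omega_n\to|F(a)-F(a')|$. The value is less than one because $0<F(a)<1$.

**Growing dispersion.** Let $X_i=me^{\sigma_nZ_i}$ with $\sigma_n\to\infty$. Fix $z>0$ and put $\beta_n=me^{\sigma_nz}$, so that $\beta_n>b$ for large $n$. Since $e^t\ge\max\{t,0\}$, the law of large numbers gives

$$
\frac A{\beta_n}\ \ge\ \sigma_n\cdot\frac1n\sum_{i=1}^n\max\{Z_i-z,0\}\ \longrightarrow\ \infty
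\quad\text{almost surely.}
$$

For large $n$ we therefore have $\Omega_n\ge\mathbb P[X_1\le\beta_n<A]\to\Phi(z)$. Now let $z\to\infty$. ∎

Together, these three arguments establish:

**Proposition 2.** *Let the estimates be positive and i.i.d., and fix $\theta>0$ and $0<\omega\le1$.*

1. *If $F$ is fixed with infinite mean, then $\Omega_n\to1$.*
2. *If $F$ is fixed and continuous with finite mean $a$, then $\Omega_n\to|F(a)-F(a-2(a-\theta)/\omega)|<1$.*
3. *If the estimates are log-normal with $\mu$ fixed and $\sigma_n\to\infty$, then $\Omega_n\to1$.*

## S3 The limit of the bound

Fix $0<\omega<1$ and $\mu$, and let $b_0=\theta/(1-\omega)$, so that $L_n=\sup_{\beta>b_0}B_n(\beta)$. We use the elementary inequalities

$$
1-e^{-(n-1)p}\ \le\ 1-(1-p)^{n-1}\ \le\ np,\qquad 0\le p\le1. \tag{S.2}
$$

### S3.1 Light and heavy tails

The upper estimate in (S.2) gives $L_n\le n\bar F(nb_0)$. If $F$ is fixed with finite mean, then

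$$
L_n\le n\bar F(nb_0)\le b_0^{-1}\,\mathbb E\big[X_1\mathbf 1_{\{X_1>nb_0\}}\big]\to0.
$$

This includes every positive sub-Gaussian distribution.

If $F$ is fixed and $x\bar F(x)\to\infty$, the lower estimate gives $B_n(\beta)\to F(\beta)$ for each $\beta>b_0$. Taking $\beta$ large shows that $L_n\to1$.

### S3.2 Pareto and log-Laplace

Section S3.1 settles $\sigma<1$ and $\sigma>1$. For $\sigma=1$, substitute $x=\kappa m/\beta$, which ranges over $(0,x_0)$ with $x_0=\kappa(1-\omega)e^\mu$. Once $nb_0\ge m$, we have $F(n\beta)^{n-1}=(1-x/n)^{n-1}$, which tends to $e^{-x}$ uniformly on this interval. Hence $B_n$ converges uniformly to

$$
h(x)=
\begin{cases}
g(x):=(1-x)(1-e^{-x}), & x\le\kappa,\\[2pt]
\kappa(1-\kappa)(1-e^{-x})/x, & x\ge\kappa.
\end{cases}
$$

The second branch is nonincreasing. The derivative $g'(x)=(2-x)e^{-x}-1$ decreases on $[0,1]$ and vanishes at $x^\star\approx0.443<1/2\le\kappa$. Thus $h$ increases up to $x^\star$ and is nonincreasing afterward. It follows that

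$$
L_n\to
\begin{cases}
0,&\sigma<1,\\
g(\min\{x_0,x^\star\}),&\sigma=1,\\
1,&\sigma>1.
\end{cases}
$$

For the Pareto family, this is equation (S.13) of Almaatouq et al. [2020]. Their log-Laplace formula (S.15) has $1/2$ in place of $x^\star$, which understates the limit when $x_0>x^\star$.

### S3.3 Log-normal

Recall that $\log n=2s_n^2$, and put $K=\log(b_0/m)$. For any bounded sequence $u_n$, the Gaussian tail estimate gives

$$
n\bar\Phi(2s_n+u_n)\sim\frac{e^{-2s_nu_n-u_n^2/2}}{2\sqrt{2\pi}\,s_n}. \tag{S.3}
$$

First suppose that $\sigma_n\le s_n+1/s_n$. For large $n$,

$$
L_n\le n\bar F(nb_0)\le n\bar\Phi\!\left(\frac{2s_n^2+K}{s_n+1/s_n}\right)
=n\bar\Phi\big(2s_n+O(1/s_n)\big)\to0.
$$

Next suppose that $\sigma_n-s_n\to c\in[0,\infty]$. Substitute $\beta=me^{\sigma_nz}$, so that the constraint becomes $z>z_n:=K/\sigma_n$, where $z_n\to0$. Then

$$
B_n(\beta)=\Phi(z)\,\mathbb P[W_n>z],
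\qquad
W_n=\max_{2\le i\le n}Z_i-\frac{\log n}{\sigma_n}.
$$

Applying (S.2) and (S.3) with $u_n=\pm\varepsilon$ shows that $\max_{2\le i\le n}Z_i-2s_n\to0$ in probability. Moreover,

$$
2s_n-\frac{\log n}{\sigma_n}=\frac{2s_n(\sigma_n-s_n)}{s_n+(\sigma_n-s_n)}\to2c.
$$

Hence $W_n\to2c$ in probability.

If $c>0$, each fixed $z\in(0,2c)$ is eventually admissible, so $\liminf L_n\ge\Phi(2c)$. This settles $c=\infty$. For finite $c$ and any $t>2c$, splitting the supremum at $z=t$ gives

$$
\Phi(z_n)\,\mathbb P[W_n>z_n]\ \le\ L_n\ \le\ \max\big\{\Phi(t)\,\mathbb P[W_n>z_n],\ \mathbb P[W_n>t]\big\},
$$

where the left inequality comes from letting $z\downarrow z_n$. Now $\mathbb P[W_n>t]\to0$ and $\mathbb P[W_n>z_n]=1-F(nb_0)^{n-1}$. Letting $t\downarrow2c$, we conclude that

$$
L_n=
\begin{cases}
o(1),&\text{if }\sigma_n\le s_n+1/s_n,\\[2pt]
\tfrac12\big(1-F(nb_0)^{n-1}\big)+o(1),&\text{if }\sigma_n-s_n\to0,\\[2pt]
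\Phi(2c)+o(1),&\text{if }\sigma_n-s_n\to c\in(0,\infty].
\end{cases}
$$

When $c>0$ and $\beta$ is fixed, the corresponding $z$ tends to zero, so $B_n(\beta)\to1/2$. This is the value reported for $L_n$, for all $\sigma_n>s_n$, in equation (S.20) of Almaatouq et al. [2020]. That formula does not hold as stated: $L_n\to0$ for $\sigma_n=s_n+1/s_n$, and $L_n\to1$ for $\sigma_n=2s_n$.

## S4 Sharpness of the threshold

Fix $n\ge2$, $0<\omega\le1$ and $0<\beta<b$. Choose $\gamma$ with $\max\{\beta,\theta\}<\gamma<b$, and then $\varepsilon\in(0,\beta)$ so small that

$$
\omega\varepsilon+(2-\omega)(\gamma+\varepsilon-b)<0.
$$

Let each estimate take the large value $n\gamma$ with probability $p$, and the value $\varepsilon$ otherwise. Centralization cannot win unless at least two estimates are large:

- If none is large, then $C=A$.
- If only $X_1$ is large, then $C>A>\theta$.
- If the only large estimate belongs to another agent, then $X_1=\varepsilon<A<\gamma+\varepsilon$, so (S.1) is negative.

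Therefore $\Omega_n\le\binom n2p^2$. On the other hand, $F(\beta)=F(n\beta)=1-p$, so $B_n(\beta)\ge p(1-p)$. For small $p$ this exceeds $\Omega_n$. The threshold $b$ in Proposition 1 thus cannot be lowered for any $n\ge2$ or $0<\omega\le1$. ∎
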